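# The Cost of Stopping Early in Grounding with Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding with bounds shrinks the propositional translation of a first-order theory by means of formulas that describe, in terms of the input data, which atoms are certainly true or false. These formulas are computed by a symbolic form of unit propagation, which need not terminate and has to be cut off. We ask what the cut-off costs in worst-case grounding size.

For function-free universal theories, we find a threshold between arity one and two. If propagation assigns only predicates of arity at most one, then $t$ rounds come within a factor $1+O(1/t)$ of complete unit propagation, apart from linearly many unit clauses. With binary predicates, two things can go wrong. We construct a theory that has no best encoding: every first-order encoding that preserves its finite models is beaten, by a power of the domain size, by refining the bounds long enough. We construct a second theory on which unit propagation beats all such encodings, and hence all bounds, by a factor $\Omega(n^{1/4})$ for domain size $n$.

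## 1. Introduction

A grounder turns a first-order (FO) theory and a finite input structure into a propositional theory. Much of its output is often settled by the input alone. Wittocx, Mariën, and Denecker (2010) avoid producing this part by computing *bounds*: formulas over the input vocabulary that tell where a subformula is certainly true or certainly false. Their *refinement algorithm* improves these formulas step by step. It may run forever, so their implementation stops it after a number of steps proportional to the size of the theory.

The alternative is to run unit propagation to completion on each input (Vaezipoor, Mitchell, & Mariën, 2011). On a single input, this can do arbitrarily better.

**Example 1.** Let $T_1$ have input predicates $Source$ and $Edge$, and consist of

$$\forall x\ (Source(x)\supset In(x)), \tag{1}$$
$$\forall x\forall y\ (Edge(x,y)\land In(x)\supset In(y)). \tag{2}$$

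After $t$ rounds of refinement, $In(x)$ is known to be true if $x$ can be reached from a source in fewer than $t$ steps. On a path with $n$ vertices whose first vertex is the only source, $n-t$ instances of (2) remain. Unit propagation leaves none.

However, if the source is deleted, unit propagation derives nothing. The example therefore shows no difference between the *largest* groundings that the two methods produce on $n$ elements.

The largest grounding is what determines the memory guarantee a grounder can give. This suggests the following question. *Does a fixed number of refinement steps give the same worst-case guarantee as complete propagation? If not, does it at least approach that guarantee?*

We study this question for function-free universal theories. The answer depends on the *propagation arity*, the largest arity of a predicate to which propagation assigns values.

- For propagation arity at most one, stopping is safe. Not counting unit clauses, $t$ rounds lose a factor of at most $1+O(1/t)$, whether or not refinement terminates (Theorem 5).
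- For propagation arity two, there may be no good moment to stop. We give a theory whose worst-case grounding after $t$ rounds has size $n^{3+\Theta(1/t)}$. Every FO encoding of it is polynomially worse than some round (Theorem 8).
- For propagation arity two, the rounds need not even approach unit propagation. We give a theory and an integer $c$ such that unit propagation yields size $O(n^c)$, whereas every FO encoding yields $\Omega(n^{c+1/4})$ (Theorem 11).

Here an *encoding* is any FO theory with the same finite models, up to auxiliary predicates. The lower bounds thus cover every stop criterion, and also redundant information added by hand. Both theories are built for the purpose, and we make no claim that common benchmarks behave like them.

Section 2 fixes notation. Section 3 contains the positive results, and Sections 4 and 5 contain the two constructions. Sections 6 and 7 discuss related work and open questions.

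## 2. Preliminaries

Vocabularies are finite and contain no function symbols. We fix a vocabulary $\Sigma$ and an *input vocabulary* $\sigma\subseteq\Sigma$, which includes equality. The other symbols are *expansion predicates*. An *input* is a finite $\sigma$-structure $I$, with domain $D$. A *substructure* of $I$ is its restriction to a nonempty subset of $D$. Constants in asymptotic notation may depend on everything except the domain size and the input.

### 2.1 Grounding and Bounds

We recall some notions of Wittocx et al. (2010). The *reduced grounding* $\mathrm{Gr}_{\mathrm{red}}(T,I)$ is obtained from the conjunction of the sentences of $T$ in three steps. Quantifiers are expanded over $D$, atoms over $\sigma$ are replaced by their truth values, and $\top$ and $\bot$ are simplified away. Its *size* is its number of atom occurrences.

A *ct-bound* for a subformula $\varphi[\overline x]$ of $T$ is a $\sigma$-formula $\psi$ with $T\models\forall\overline x\,(\psi\supset\varphi)$. A *cf-bound* for $\varphi$ is a ct-bound for $\neg\varphi$. A *c-map* $\mathcal C$ gives each subformula a pair $(\mathcal C^{\mathrm{ct}}(\varphi),\mathcal C^{\mathrm{cf}}(\varphi))$ of such bounds. It is *bottom-up* if the bounds of compound formulas are built from those of atoms by Kleene's three-valued rules. For instance, a disjunction is certainly true if some disjunct is, and certainly false if both are.

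The theory $\mathcal C\langle T\rangle$ arises by recursively replacing each subformula $\varphi$ by $(\varphi\land\neg\mathcal C^{\mathrm{cf}}(\varphi))\lor\mathcal C^{\mathrm{ct}}(\varphi)$. The theory $\overline{\mathcal C}$ states that all bounds are correct, and $\overline{\mathcal C}_A$ states this for atoms only. Then $T$ is equivalent to $\mathcal C\langle T\rangle\cup\overline{\mathcal C}$. For bottom-up $\mathcal C$ it is also equivalent to $\mathcal C\langle T\rangle\cup\overline{\mathcal C}_A$ (Wittocx et al., 2010, Theorem 16, Propositions 21 and 33). Grounding with bounds outputs the reduced grounding of the latter theory, or $\bot$ if the bounds contradict each other in $I$.

These rewritings are special cases of the following notion.

**Definition 1.** An *encoding* of $T$ is an FO theory $T'$ over some $\Sigma'\supseteq\Sigma$, with the same input vocabulary, such that the finite models of $T$ are exactly the restrictions to $\Sigma$ of the finite models of $T'$. We write $g_{T'}(n)$ for the largest size of $\mathrm{Gr}_{\mathrm{red}}(T',I)$ over inputs with at most $n$ elements.

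### 2.2 Rounds of Propagation

From now on, $T$ is *clausal*: a finite set of universally quantified disjunctions of literals. Encodings of $T$ need not be clausal. An *instance* of a clause is obtained by substituting domain elements for its variables.

Let $U$ be a set of ground expansion literals. An expansion literal is *true under* $U$ if it belongs to $U$, *false* if its complement does, and *unassigned* otherwise. Literals over $\sigma$ take their value from $I$.

**Definition 2.** Let $U_0(I)=\emptyset$. *Round* $t+1$ obtains $U_{t+1}(I)$ from $U_t(I)$ by adding every expansion literal that occurs in an instance whose other literal occurrences are all false under $U_t(I)$. Let $U_\infty(I)=\bigcup_t U_t(I)$.

For $t\le\infty$, there is a *conflict at stage* $t$ if $U_t(I)$ contains complementary literals or makes all literals of some instance false. In that case we put $s_t(I)=0$. Otherwise, an instance is *open* if none of its literals is true, and its *weight* is its number of unassigned literal occurrences. We then let $s_t(I)$ be the total weight of the open instances. Finally, $s_t(n)$ is the maximum of $s_t(I)$ over inputs with at most $n$ elements.

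Thus $s_\infty$ measures what unit propagation leaves. A propagator that merges repeated literals is covered by first splitting each clause according to which of its variables are equal, and removing the repetitions.

The *propagation arity* of $T$ is the least $a$ such that all predicates that occur in some $U_\infty(I)$ have arity at most $a$. The derived unit clauses, which $s_t$ does not count, number $O(n^a)$.

The link between refinement and propagation is known (Wittocx et al., 2010; Wittocx, Denecker, & Bruynooghe, 2013). We need it round by round.

**Proposition 3.** *For every finite $t$, a run of the refinement algorithm of length linear in $t$ yields a bottom-up c-map $\mathcal C_t$ whose bounds on expansion atoms define $U_t(I)$ in every input $I$.*

*Proof.* Start with the axiom and input refinements. These give each sentence the ct-bound $\top$ and each $\sigma$-atom $\alpha$ the bounds $(\alpha,\neg\alpha)$.

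To simulate a round, first compute the cf-bounds inside each clause bottom-up. Then apply top-down refinement along the path to each expansion literal $L_i$. This gives $L_i$ the ct-bound $\exists\overline y\bigwedge_{j\ne i}\mathcal C^{\mathrm{cf}}(L_j)$, where $\overline y$ are the variables of the clause that are not in $L_i$. That is the condition of Definition 2. Pass this bound to the atom of $L_i$, and by copy refinement to all atoms with the same predicate.

After $t$ rounds, keep the bounds of the atoms and extend them bottom-up. □

Let $E_t$ be the encoding $\mathcal C_t\langle T\rangle\cup(\overline{\mathcal C}_t)_A$. If there is no conflict at stage $t$, its reduced grounding consists of the unassigned parts of the open instances and the literals in $U_t(I)$. Its size is then $s_t(I)+O(n^a)$.

**Lemma 4.** *Let $J$ be a substructure of $I$, and let $r,t\le\infty$. Then $U_t(J)\subseteq U_t(I)$. If $U_r(J)\subseteq U_t(I)$ and $I$ has no conflict at stage $t$, then $J$ has none at stage $r$. In that case, each instance over $J$ that is open in $I$ at stage $t$ is open in $J$ at stage $r$, with at least the same weight.*

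*Proof.* Instances over $J$ are instances over $I$, and their $\sigma$-literals have the same values in both. The first claim follows by induction. The others hold because a literal that is true, or false, under $U_r(J)$ is so under $U_t(I)$. □

Taking $J=I$ shows that $s_t(I)$ does not increase with $t$.

We call $T$ *Horn* if each clause that is not over $\sigma$ has exactly one positive expansion literal. Propagation then derives only atoms. If $I$ violates a clause over $\sigma$, the reduced grounding of $E_t$ is $\bot$. Otherwise there is never a conflict, and making exactly the atoms in $U_\infty(I)$ true gives a model of $T$, the *least model*. For Horn theories we therefore have $g_{E_t}(n)\le s_t(n)+O(n^a)$.

## 3. When Stopping Is Safe

In Example 1, deleting one element took away the advantage of complete propagation. For unary predicates, a similar deletion is always possible.

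**Theorem 5.** *Let $T$ be clausal, of propagation arity at most one, with at most $k\ge1$ variables per clause. Let $q$ be the number of predicates that occur in some $U_\infty(I)$, and let $t>kq$. Then every input $I$ has a substructure $J$ with $s_\infty(J)\ge(1-kq/t)\,s_t(I)$. Hence, for all $n$,*

$$s_\infty(n)\ \le\ s_t(n)\ \le\ \frac{t}{t-kq}\,s_\infty(n).$$

*Proof.* We may assume $s_t(I)>0$. Then there is no conflict at stage $t$, so each atom is assigned in at most one of the rounds $1,\dots,t$.

With each instance that is open at stage $t$, associate the elements substituted in it, or one arbitrary element if its clause has no variables. A round *touches* the instance if it assigns a nullary atom or an atom about an associated element. At most $kq$ of the first $t$ rounds touch a given instance. By averaging, there is a round $i\le t$ that touches instances of total weight at most $(kq/t)\,s_t(I)$. Some instance is untouched, so round $i$ assigns no nullary atom.

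Obtain $J$ by deleting every element about which round $i$ assigns an atom. The elements associated with untouched instances all remain. We claim that $U_j(J)\subseteq U_{i-1}(I)$ for all $j$. If this holds for $j$, then every literal of $U_{j+1}(J)$ lies in $U_i(I)$. Such a literal is nullary or about an element of $J$. It was therefore not added in round $i$, and lies in $U_{i-1}(I)$.

So $U_\infty(J)\subseteq U_t(I)$. By Lemma 4, the untouched instances contribute at least their weight to $s_\infty(J)$. □

For $q\ge1$, a total of $2kq$ rounds thus loses at most a factor two. Since $J$ is a substructure of $I$, the same inequalities hold within any class of inputs closed under substructures, such as planar graphs or the inputs on which $T$ is satisfiable.

A weaker guarantee holds for every arity. If propagation improves on the naive order of magnitude at all, then finitely many rounds lower the exponent. We use a theorem of Erdős (1964): a subset of $D^k$ that contains no product of $k$ sets of size $m$ has $O(|D|^{k-1/m^{k-1}})$ elements.

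**Proposition 6.** *Let $T$ be clausal, with at most $k\ge1$ variables per clause. If $s_\infty(n)=o(n^k)$, then $s_t(n)=O(n^{k-\delta})$ for some finite $t$ and some $\delta>0$.*

*Proof.* Choose $m$ with $s_\infty(km)<m^k$. Choose $t$ such that $U_t=U_\infty$ on all inputs with at most $km$ elements. Let $I$ have no conflict at stage $t$. Suppose that the open instances of a clause with $k$ variables include a product $A_1\times\dots\times A_k$ of sets of size $m$.

Let $J$ be the restriction of $I$ to $\bigcup_i A_i$. Then $U_\infty(J)=U_t(J)\subseteq U_t(I)$, so Lemma 4 gives $s_\infty(J)\ge m^k$. This is a contradiction, and Erdős's theorem applies. Clauses with fewer variables have $O(n^{k-1})$ instances. □

## 4. A Theory without a Best Encoding

We now show that Theorem 5 fails for propagation arity two. We first need a way to bound the groundings of all encodings from below.

### 4.1 Atoms That Survive Grounding

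Call a ground expansion atom *essential* in $I$ if some model of $T$ that expands $I$ ceases to be a model when the value of that atom is changed.

**Lemma 7.** *Let $T'$ be an encoding of $T$ and $Q$ an expansion predicate of $T$. There is a $\sigma$-formula $occ[\overline z]$ such that for every input $I$ that expands to a model of $T$:*

1. *$Q(\overline d)$ occurs in $\mathrm{Gr}_{\mathrm{red}}(T',I)$ iff $I\models occ[\overline d]$;*
2. *if $Q(\overline d)$ is essential in $I$, then $I\models occ[\overline d]$.*

*Proof.* Let $\mathcal B$ be the bottom-up c-map for $T'$ that gives $(\alpha,\neg\alpha)$ to each $\sigma$-atom $\alpha$ and $(\bot,\bot)$ to all other atoms. By induction, an instance of a subformula $\varphi$ simplifies to $\top$ iff $\mathcal B^{\mathrm{ct}}(\varphi)$ holds, and to $\bot$ iff $\mathcal B^{\mathrm{cf}}(\varphi)$ holds. Let $\nu_\varphi$ say that neither holds. With $\overline z$ new, define

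$$occ_\varphi:=\begin{cases}\overline x=\overline z&\text{if }\varphi\text{ is }Q(\overline x)\\ \bot&\text{if }\varphi\text{ is another atom}\\ occ_\psi&\text{if }\varphi\text{ is }\neg\psi\\ \nu_\varphi\land(occ_\psi\lor occ_\chi)&\text{if }\varphi\text{ is }\psi\land\chi\text{ or }\psi\lor\chi\\ \nu_\varphi\land\exists y\ occ_\psi&\text{if }\varphi\text{ is }\forall y\,\psi\text{ or }\exists y\,\psi.\end{cases}$$

An atom occurrence survives iff no formula above it simplifies to a constant. So (1) holds if we take $occ_\varphi$ with $\varphi$ the conjunction of $T'$.

For (2), suppose $Q(\overline d)$ does not occur. Take a model of $T$ expanding $I$, and expand it to a model of $T'$. Changing $Q(\overline d)$ keeps the grounding true, so it gives another model of $T'$. The restriction of that model satisfies $T$. Hence $Q(\overline d)$ is not essential. □

### 4.2 The Speed-Up

Let the input consist of a ternary relation $R$. We read $R(x,y,z)$ as an edge with *label* $x$, *tail* $y$ and *head* $z$. Let $T_2$ consist of the universal closures of

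$$R(x,y,z)\land R(x,y',z')\supset(y=y'\equiv z=z'), \tag{3}$$
$$R(x,y,z)\supset P(x,y), \tag{4}$$
$$P(x,u)\land x\ne x'\land(R(x',u,v)\lor R(x',v,u))\supset P(x,v), \tag{5}$$
$$R(x,y,z)\land P(x,z)\supset Cycle, \tag{6}$$
$$R(\overline x_1)\land R(\overline x_2)\land R(\overline x_3)\land Q(\overline x_1,\overline x_2,\overline x_3)\supset Cycle. \tag{7}$$

Each of (3) and (5) abbreviates two clauses. The theory is Horn. As $Q$ is never assigned, its propagation arity is two.

**Theorem 8.** *The theory $T_2$ has the following properties.*

1. *For each $t\ge4$, $s_t(n)=\Omega(n^{3+3/t})$ and $s_t(n)=O(n^{3+3/h})$, where $h=\lfloor t/2\rfloor-1$. Moreover, $s_\infty(n)=O(n^3\log^3n)$.*
2. *For every encoding $T'$ there is an $\varepsilon>0$ with $g_{T'}(n)=\Omega(n^{3+\varepsilon})$.*

*Consequently, for every encoding $T'$ there are $t$ and $\delta>0$ such that $g_{E_t}(n)=O(n^{-\delta}g_{T'}(n))$.*

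We will show that $Cycle$ is derived quickly in inputs with many edges, but that inputs without short cycles can still have superlinearly many edges. A locality argument then extends the lower bound to all encodings.

Below, paths ignore the direction of edges. By (4)–(6), $Cycle\in U_{\ell+2}(I)$ iff, for some label $x$, a path of length at most $\ell$ without $x$-edges joins the tail of an $x$-edge to the head of an $x$-edge.

**Lemma 9.** *Let $h\ge1$. If $I$ has $n$ elements, satisfies (3), and $Cycle\notin U_{2h+2}(I)$, then $|R^I|\le2h\,n^{1+1/h}$.*

*Proof.* No vertex is both a tail and a head for the same label, since that would yield $Cycle$ in round two. Together with (3), this shows that each vertex meets at most one edge of each label.

Assume $d=|R^I|/n>0$. Repeatedly deleting vertices of degree less than $d$ leaves a nonempty subgraph of minimum degree at least $d$. In this subgraph, let $B_i$ be the ball of radius $i$ around some vertex $v$. Fix a shortest path from $v$ to each vertex of $B_h$.

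Consider an $x$-edge with both ends in $B_h$. The label $x$ occurs on the path to one of its ends, for otherwise $Cycle\in U_{2h+2}(I)$. Charge the edge to that end. Each vertex is charged at most $h$ times, so $B_i$ spans at most $h|B_i|$ edges for $i\le h$. It also spans all edges that meet $B_{i-1}$. Hence $d|B_{i-1}|/2\le h|B_i|$, which gives $(d/2h)^h\le n$. □

An input is *tripartite* if no element occurs in two different argument positions of $R$. Its *incidence graph* joins each triple of $R$ to its three elements. We call an input *$\gamma$-acyclic* if it is tripartite and every cycle of its incidence graph passes through more than $\gamma$ triples. A *forest* is an input that is $\gamma$-acyclic for all $\gamma$.

**Lemma 10.** *Let $\gamma\ge2$. Every $\gamma$-acyclic input $I$ satisfies (3) and has $Cycle\notin U_\gamma(I)$. There are such inputs with at most $n$ elements and $\Omega(n^{1+1/\gamma})$ triples.*

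*Proof.* A violation of (3) gives a cycle through two triples. If $Cycle\in U_\gamma(I)$, a path of length at most $\gamma-2$ without $x$-edges joins the tail of an $x$-edge $\tau$ to the head of an $x$-edge $\tau'$. As $I$ is tripartite, this path has positive length and avoids the element $x$. Close it through $\tau$ if $\tau=\tau'$, and through $\tau',x,\tau$ otherwise. This gives a cycle through at most $\gamma$ triples.

For the last claim, take three disjoint sets of size $N=\lfloor n/3\rfloor$. Select each triple of their product independently with probability $N^{-2+1/\gamma}$. The expected number of triples is $N^{1+1/\gamma}$. A cycle through $j$ triples is specified by $2j$ elements, so the expected number of such cycles is at most $9^jN^{j/\gamma}$. This is $O(N)$ for $j\le\gamma$. Delete one triple from each of these cycles. □

Gaifman's (1982) theorem states that every FO sentence is equivalent to a Boolean combination of *basic local sentences*. Such a sentence says, for some $j\ge1$, $r$ and FO formula $\psi$, that there are $j$ elements at pairwise distance more than $2r$, each of which satisfies $\psi$ within its $r$-neighbourhood. Here elements are adjacent if they occur together in a tuple.

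*Proof of Theorem 8.* (1) Only inputs that satisfy (3) matter. They have $|R^I|\le n^2$, so (4)–(6) contribute $O(n^3)$ to $s_t(I)$. Clause (7) contributes $2|R^I|^3$ if $Cycle\notin U_t(I)$, and nothing otherwise. The bounds on $s_t$ now follow from Lemmas 9 and 10. For $s_\infty$, apply Lemma 9 with $h=\lceil\log_2n\rceil$.

(2) Take $occ$ from Lemma 7, and let $\chi$ be

$$\forall\overline x_1\forall\overline x_2\forall\overline x_3\ \big(R(\overline x_1)\land R(\overline x_2)\land R(\overline x_3)\supset occ[\overline x_1,\overline x_2,\overline x_3]\big).$$

In the least model over a forest, $Cycle$ is false and $Q$ is empty. Making $Q$ true of three triples of $R$ violates (7). These atoms are therefore essential, and $\chi$ holds in all forests.

Write $\chi$ as a Boolean combination of basic local sentences, all of radius at most $r^*$. Each of these is preserved when a disjoint structure is added. By taking a disjoint union, we obtain a forest $F$ that satisfies each of them that holds in some forest.

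Let $\gamma=2r^*+2$ and let $I$ be $\gamma$-acyclic. For $r\le r^*$, every $r$-neighbourhood in $I$ is a forest. Indeed, all nodes of its incidence graph lie within distance $2r+1$ of the centre. If that graph had a cycle, it would have one of length at most $4r+3$, which passes through at most $2r+1$ triples.

Suppose that one of the basic local sentences holds in the disjoint union $I\sqcup F$. The neighbourhood of any witness is a forest, and sufficiently many disjoint copies of it satisfy the sentence. So $F$ satisfies it. The converse holds by preservation. Since $F\models\chi$, we obtain $I\sqcup F\models\chi$.

The input $I\sqcup F$ satisfies (3), so it expands to a model of $T_2$. By Lemma 7, $\mathrm{Gr}_{\mathrm{red}}(T',I\sqcup F)$ contains at least $|R^I|^3$ atoms. As $F$ is fixed, Lemma 10 proves (2) with $\varepsilon=3/\gamma$.

For the consequence, choose $t$ with $3/h<\varepsilon$ and use $g_{E_t}(n)\le s_t(n)+O(n^2)$. □

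## 5. A Gap That No Encoding Closes

For $T_2$, the exponents of the rounds converge to the exponent of unit propagation. We now show that this need not happen.

**Theorem 11.** *There are a clausal Horn theory $T_3$ of propagation arity two and an integer $c>2$ such that $s_\infty(n)=O(n^c)$, while $g_{T'}(n)=\Omega(n^{c+1/4})$ for every encoding $T'$ of $T_3$.*

A clausal theory cannot demand that any element exists, so it cannot simply require the input to contain a long path. Instead, we arrange that every sufficiently dense input contains a walk on pairs of elements that must come to a stop. Propagation follows the walk, and wherever it stops, most of the grounding disappears. In the plane over a prime field, the walk runs through the slopes $1,2,3,\dots$, and its stopping point depends on parities that FO formulas cannot determine.

### 5.1 The Theory

The input predicates are now $R/5$, $S/3$, $Par/4$, $Name/3$, $Flip/2$, $Stop_0/2$ and $Stop_1/2$. The expansion predicates are $W_0/2$, $W_1/2$, $Dead/1$ and $Q$. We use the abbreviations

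$$\begin{aligned}
start(z,z'):={}&z\ne z'\land\exists w\,w'\,y\ \big((S(z,w,y)\land S(z',w',y))\lor(S(w,z,y)\land S(w',z',y))\big),\\
coll(a,a',z,w,z',w'):={}&\exists u\,u'\,x\,x'\ \big(R(a,z,w,u,x)\land R(a,z',w',u',x)\\
&\qquad\qquad\land R(a',z,w,u,x')\land R(a',z',w',u',x')\big),\\
step(a,a',z,z'):={}&a\ne a'\land z\ne z'\land\exists w\,w'\ \big(coll(a,a',z,w,z',w')\lor coll(a,a',w,z,w',z')\big).
\end{aligned}$$

The letters $e,f,e',f'$ stand for pairs of variables or elements, and $i$ ranges over $\{0,1\}$. The theory $T_3$ contains the following constraints on the input:

$$R(a,z,w,u,x)\land R(a,z,w,u',x')\supset(u=u'\equiv x=x'), \tag{8}$$
$$S(z,w,y)\land S(z,w,y')\supset y=y',\qquad Name(e,b)\land Name(e,b')\supset b=b', \tag{9}$$
$$Par(e,e),\qquad step(e,f)\land step(e',f')\land Par(f,f')\supset Par(e,e'), \tag{10}$$
$$start(e)\land Par(e,f)\supset Stop_i(f). \tag{11}$$

It also contains rules for a walk that carries one bit:

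$$start(e)\land step(e,f)\supset W_0(f), \tag{12}$$
$$W_i(e)\land\neg Stop_i(e)\land\neg Flip(e)\land step(e,f)\supset W_i(f), \tag{13}$$
$$W_i(e)\land\neg Stop_i(e)\land Flip(e)\land step(e,f)\supset W_{1-i}(f), \tag{14}$$
$$W_i(e)\land Stop_i(e)\land\neg Name(e,b)\supset Dead(b). \tag{15}$$

Finally, let $\rho$ be the following formula with eight free variables:

$$R(z_1,z_2,z_3,u,x_1)\land R(z_2,z_3,z_1,u,x_2)\land R(z_3,z_1,z_2,u,x_3)\land S(z_2,z_3,y).$$

With $m=2000$ and disjoint tuples of variables $\overline v_j$, the last clause is

$$\rho[\overline v_1]\land\dots\land\rho[\overline v_m]\land Q(\overline v_1,\dots,\overline v_m,b)\supset Dead(b). \tag{16}$$

Existential quantifiers occur only in antecedents. The universal closures of (8)–(16) can therefore be written as a clausal Horn theory, in which all clauses but (16) have at most 20 variables. Again $Q$ is never assigned, so the propagation arity is two. We will prove Theorem 11 with $c=4m$.

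### 5.2 Propagation on Dense Inputs

The next lemma is a form of dependent random choice. It is close in statement and proof to Lemma 2.2 of Fox, Sankar, Simkin, Tidor, and Zhou (2024). For $H\subseteq D^4$, with indices modulo 3, write

$$H_i=\{(z_i,z_{i+1},z_{i+2},u)\mid(z_1,z_2,z_3,u)\in H\}.$$

**Lemma 12.** *Let $|D|=n$ and $|H|\ge2n^{4-1/2000}$. There are nonempty sets $V_1,V_2,V_3\subseteq D$ such that, for every $i$ and all $a,a'\in V_i$, more than $n^2$ triples $(z,w,u)\in V_{i+1}\times V_{i+2}\times D$ satisfy both $(a,z,w,u)\in H_i$ and $(a',z,w,u)\in H_i$.*

*Proof.* A *sample* consists of sequences $X_1,X_2,X_3$, each of three triples from $D^3$. There are $n^{27}$ samples. A sample defines

$$V_i=\{a\mid(a,z,w,u)\in H_i\text{ for all }(z,w,u)\text{ in }X_i\}.$$

It is *closed* if, for each $i$, the triples of $X_i$ lie in $V_{i+1}\times V_{i+2}\times D$. The sets $V_i$ of a closed sample are nonempty.

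Assign the three entries of each triple in $X_i$ to position $i+1$, position $i+2$ (both modulo 3), and the fourth position. The first three positions receive six entries each, and the fourth receives nine. If every choice of one entry per position gives a tuple of $H$, then the sample is closed.

A random tuple lies in $H$ with probability $\eta\ge2n^{-1/2000}$. By Jensen's inequality, if an event has probability $\pi$, then it holds simultaneously for $j$ independent copies of one coordinate with probability at least $\pi^j$. Apply this to the four positions in turn. A random sample is then closed with probability at least $\eta^{6\cdot6\cdot6\cdot9}=\eta^{1944}>3/n$. So there are more than $3n^{26}$ closed samples.

Now count the closed samples for which the conclusion fails at some $i,a,a'$. There are $3n^{20}$ choices for $i$, $a$, $a'$, $X_{i+1}$ and $X_{i+2}$. These determine the set of triples described in the lemma, and this set has at most $n^2$ members. It contains the triples of $X_i$, because the sample is closed and $a,a'\in V_i$. That leaves at most $n^6$ choices for $X_i$. Thus at most $3n^{26}$ closed samples fail. □

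**Lemma 13.** *Let $I$ have $n$ elements and satisfy (8)–(11). If at least $2n^{4-1/m}$ tuples satisfy $\rho$ in $I$, then $Dead(b)\in U_\infty(I)$ for all but at most one $b$.*

*Proof.* By (8) and (9), a tuple that satisfies $\rho$ is determined by its part $(z_1,z_2,z_3,u)$. Let $H$ be the set of these parts, and apply Lemma 12. Call a pair *good* if it consists of two distinct elements of the same $V_i$.

*Some good pair satisfies $start$.* Take $a=a'\in V_1$. The lemma gives more than $n^2$ triples, and hence more than $n$ pairs $(z,w)\in V_2\times V_3$. Each satisfies $S(z,w,y)$ for some $y$. Two distinct pairs $(z,w)$ and $(z',w')$ therefore share their $y$. Then $(z,z')$ or $(w,w')$ is good and satisfies $start$.

*Every good pair has a step to a good pair.* Let $a\ne a'$ be in $V_i$. For each of the more than $n^2$ triples $(z,w,u)$, there are $x,x'$ with $R(a,z,w,u,x)$ and $R(a',z,w,u,x')$. Two distinct triples $(z,w,u)$ and $(z',w',u')$ share $(x,x')$, so $coll(a,a',z,w,z',w')$ holds. By (8), $(z,w)\ne(z',w')$. Hence $(z,z')$ or $(w,w')$ is a good pair to which $(a,a')$ has a step.

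We obtain an infinite sequence $e_0,e_1,\dots$ with $start(e_0)$ and $step(e_j,e_{j+1})$ for all $j$. As $D$ is finite, $e_j=e_{j+r}$ for some $j$ and some $r\ge1$. By (10) we have $Par(e_j,e_{j+r})$, and going back $j$ steps gives $Par(e_0,e_r)$. By (11), both $Stop_0(e_r)$ and $Stop_1(e_r)$ hold.

Propagation derives $W_0(e_1)$ by (12), and follows the sequence by (13) and (14). At $e_r$ at the latest, it derives some $W_i(e)$ for which $Stop_i(e)$ holds. Rule (15) now yields $Dead(b)$ unless $Name(e,b)$ holds. By (9), there is at most one such $b$. □

### 5.3 Inputs That Hide the Stopping Point

Let $p\ge3$ be prime and $\ell=\lfloor\sqrt{p-2}\rfloor$. Divide a bit string $\omega=\omega_1\dots\omega_{\ell^2}$ into $\ell$ consecutive *blocks* of length $\ell$. A block is *even* or *odd* according to its number of ones. For $1\le j\le\ell$, let $c_j=j\ell+1$. Note that $c_\ell<p$.

The input $I_{p,\omega}$ has domain $\mathbb F_p^2$. The *slope* of a pair of distinct points is the slope, in $\mathbb F_p\cup\{\infty\}$, of the line through them. Pairs of equal points get a separate slope $*$. Let $\langle a,z\rangle=a_1z_2-(a_1+a_2)z_1$, and define:

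- $R(a,z,w,u,x)$ iff $x=u+(\langle a,z\rangle,\langle a,w\rangle)$;
- $S(z,w,y)$ iff $y=(z_2,w_2)$;
- $Par(e,f)$ iff $e$ and $f$ have the same slope;
- $Name(e,b)$ iff $e$ has a slope $\xi\in\mathbb F_p$ and $b=(\xi,0)$;
- $Flip(e)$ iff $e$ has a slope $\xi\in\{1,\dots,\ell^2\}$ and $\omega_\xi=1$;
- $Stop_0(e)$ iff $e$ has slope $0$;
- $Stop_1(e)$ iff the slope of $e$ is one of $0,c_1,\dots,c_\ell$.

Only $Flip$ depends on $\omega$. Exactly $p^8$ tuples satisfy $\rho$. Let $A$ be the set of the $p^{8m}$ sequences of $m$ such tuples, and let $b_j=(c_j,0)$.

**Lemma 14.** *The input $I_{p,\omega}$ satisfies (8)–(11). If block $j$ is the first odd block of $\omega$, then $Q(\overline d,b_j)$ is essential for every $\overline d\in A$.*

*Proof.* Constraints (8) and (9) are immediate. A pair that satisfies $start$ has slope $0$, which gives (11).

Suppose $coll(a,a',z,w,z',w')$ holds. Subtracting the defining equations gives

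$$\langle a-a',z-z'\rangle=\langle a-a',w-w'\rangle=0.$$

For nonzero vectors $v$ and $v'$, we have $\langle v,v'\rangle=0$ iff $v'$ is a multiple of $(v_1,v_1+v_2)$. So $step(e,f)$ implies that the slope of $f$ is that of $e$ plus one, where $\infty+1=\infty$. Adding one is injective, which gives (10).

Now let $j$ be the first odd block. We claim that every derived atom $W_i(e)$ has a slope $\xi\in\{1,\dots,c_j\}$ and satisfies $i\equiv\omega_1+\dots+\omega_{\xi-1}\pmod 2$. This holds for (12), and is preserved by (13) and (14) as long as $\xi<c_j$. At $\xi=c_j$ we have $i=1$ and $Stop_1(e)$, so these two rules do not apply. This proves the claim.

At the slopes $c_1,\dots,c_{j-1}$ we have $i=0$. Rule (15) therefore fires only at slope $c_j$, where $Name(e,b_j)$ holds. So $Dead(b_j)$ is false in the least model. Making $Q(\overline d,b_j)$ true in that model violates (16). □

We use the following form of the lower bound for parity (Ajtai, 1983; Håstad, 1987). For every $d$ and all sufficiently large $\ell$, no Boolean circuit with unbounded fan-in, depth at most $d$ and size at most $\ell^d$ agrees with the parity function on more than three quarters of $\{0,1\}^\ell$.

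*Proof of Theorem 11.* For the upper bound, let $I$ have $n$ elements and satisfy (8)–(11). Clauses other than (16) contribute $O(n^{20})$ to $s_\infty(I)$. If fewer than $2n^{4-1/m}$ tuples satisfy $\rho$, then (16) has at most $(2n^{4-1/m})^m\cdot n=2^mn^{4m}$ open instances. Otherwise, Lemma 13 leaves at most one value for $b$. Since at most $n^4$ tuples satisfy $\rho$, there are then at most $n^{4m}$ open instances. Hence $s_\infty(n)=O(n^{4m})$.

For the lower bound, let $T'$ be an encoding and take $occ$ from Lemma 7. That lemma applies to every $I_{p,\omega}$, since these inputs satisfy (8)–(11). Fix $\overline d\in A$, an index $j$, and even values for all blocks other than block $j$.

Consider the truth value of $occ[\overline d,b_j]$ in $I_{p,\omega}$ as a function of block $j$. After the quantifiers are expanded, every atom is a constant or one bit of that block. The function therefore has a circuit of constant depth and size $p^{O(1)}=\ell^{O(1)}$, with constants that depend only on $T'$.

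By Lemmas 7 and 14, this circuit outputs 1 on all odd strings. If it output 0 on more than half of the even strings, it would agree with parity on more than three quarters of all strings. For large $p$, it therefore outputs 1 on at least half of the even strings.

Now choose the blocks of $\omega$ independently and uniformly among the even strings. Each atom $Q(\overline d,b_j)$ occurs in $\mathrm{Gr}_{\mathrm{red}}(T',I_{p,\omega})$ with probability at least $1/2$. For some $\omega$, the grounding thus contains at least $\ell p^{8m}/2$ atoms. For large $n$, Bertrand's postulate gives a prime $p$ with $n/4\le p^2\le n$. Then $\ell=\Omega(n^{1/4})$, and $g_{T'}(n)=\Omega(n^{4m+1/4})$. □

### 5.4 Removing the Wide Predicate

The predicate $Q$ has high arity only so that Lemma 7 can handle arbitrary encodings. Replace its atom in (7) and (16) by the conjunction of the unary atoms $Q(x)$, for all variables $x$ of the clause. All expansion predicates then have arity at most two, and $s_t$ changes by at most a constant factor.

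For these variants, the lower bounds of Theorems 8 and 11 still hold for $\mathcal C\langle T\rangle\cup\overline{\mathcal C}_A$, for every bottom-up c-map $\mathcal C$. Indeed, on a satisfiable input there is a model with $Q$ empty and one with all expansion predicates full. So no bound decides an atom of $Q$. An instance of the last clause whose input atoms are true therefore survives iff the ct-bound of its conclusion fails. The negation of that bound is a $\sigma$-formula which holds whenever the conclusion is not in $U_\infty(I)$. It can take the place of $occ$ in both proofs.

## 6. Related Work

**Bounds and Propagation** Wittocx et al. (2010) show that refinement need not terminate, and they compare stop criteria experimentally. Wittocx et al. (2013) represent the underlying propagation by Datalog programs. The closest work is that of Vaezipoor et al. (2011). They note that FO formulas cannot in general define the result of unit propagation, and they report instances on which lifted unit propagation gives much smaller groundings. Undefinability does not determine the worst-case size: the result of propagation for $T_1$ is not FO-definable, yet Theorem 5 applies to $T_1$. We know of no earlier worst-case comparison of the two methods.

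**Datalog** Boundedness asks whether a fixed number of rounds computes the exact fixpoint. It is undecidable (Gaifman, Mairson, Sagiv, & Vardi, 1993), and Theorem 5 does not require it. Fattebert, Jiang, Koch, Pichler, and Wang (2026) obtain worst-case output sizes of positive Datalog programs from non-recursive upper bounds. There the derived facts are what is counted, whereas here they reduce what is counted. Hanisch and Krötzsch (2026) bound the number of iterations of static filtering, a related rewriting for Datalog and answer set programs.

**Techniques** The term *speed-up* follows Blum (1967). The choice of a light round in Theorem 5 resembles the layering method of Baker (1994). Lemma 9 is a standard ball-growing argument; related bounds for properly edge-coloured graphs are due to Keevash, Mubayi, Sudakov, and Verstraëte (2007). Lemma 10 uses the deletion method of Erdős (1959). The two-sided dependent random choice behind Lemma 12 goes back to Alon, Krivelevich, and Sudakov (2003). The idea of forcing a set of slopes to be closed under adding one comes from proofs of the sum–product theorem (Bourgain, Katz, & Tao, 2004; Glibichuk & Konyagin, 2007). In Lemma 13 no field is available, and the closure is obtained from density and universal constraints alone.

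## 7. Conclusions

For function-free clausal theories in which propagation assigns only predicates of arity at most one, a number of rounds that can be read off the theory is optimal up to a constant factor in the worst case, unit clauses aside. With binary predicates, a theory can lack a best FO encoding, and all of its FO encodings can be polynomially worse than unit propagation. In the latter case, no stop criterion and no hand-written FO redundancy can make up for a fixpoint computation on the input.

Several questions remain. Our exponent $c=8000$ is not optimized, and we do not know how few variables suffice for a gap. Our lower bounds concern encodings that preserve models, and say nothing about those that preserve only satisfiability. It would also be useful to extend Theorem 5 to a natural class of theories with binary predicates, such as those that select a subgraph of an input graph.

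## References

Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic, 24*.

Alon, N., Krivelevich, M., & Sudakov, B. (2003). Turán numbers of bipartite graphs and related Ramsey-type questions. *Combinatorics, Probability and Computing, 12*.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM, 41*.

Blum, M. (1967). A machine-independent theory of the complexity of recursive functions. *Journal of the ACM, 14*.

Bourgain, J., Katz, N., & Tao, T. (2004). A sum-product estimate in finite fields, and applications. *Geometric and Functional Analysis, 14*.

Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics, 11*.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics, 2*.

Fattebert, C., Jiang, Z., Koch, C., Pichler, R., & Wang, Q. (2026). Size bound-adorned Datalog. *Proceedings of the ACM on Management of Data, 4*(2). arXiv:2603.15425.

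Fox, J., Sankar, M., Simkin, M., Tidor, J., & Zhou, Y. (2024). Ramsey and Turán numbers of sparse hypergraphs. arXiv:2401.00359.

Gaifman, H. (1982). On local and non-local properties. In *Proceedings of the Herbrand Symposium, Logic Colloquium '81*.

Gaifman, H., Mairson, H., Sagiv, Y., & Vardi, M. Y. (1993). Undecidable optimization problems for database logic programs. *Journal of the ACM, 40*.

Glibichuk, A. A., & Konyagin, S. V. (2007). Additive properties of product sets in fields of prime order. In *Additive Combinatorics*, CRM Proceedings and Lecture Notes 43.

Hanisch, P., & Krötzsch, M. (2026). Rule rewriting revisited: A fresh look at static filtering for Datalog and ASP. arXiv:2601.05108.

Håstad, J. (1987). *Computational Limitations of Small-Depth Circuits*. MIT Press.

Keevash, P., Mubayi, D., Sudakov, B., & Verstraëte, J. (2007). Rainbow Turán problems. *Combinatorics, Probability and Computing, 16*.

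Vaezipoor, P., Mitchell, D., & Mariën, M. (2011). Lifted unit propagation for effective grounding. arXiv:1109.1317.

Wittocx, J., Denecker, M., & Bruynooghe, M. (2013). Constraint propagation for first-order logic and inductive definitions. *ACM Transactions on Computational Logic, 14*. arXiv:1008.2121.

Wittocx, J., Mariën, M., & Denecker, M. (2010). Grounding FO and FO(ID) with bounds. *Journal of Artificial Intelligence Research, 38*. arXiv:1401.3840.
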